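\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\nov}{\mathrm{nov}}
\newcommand{\pout}{\pi_{\mathrm{out}}}

\title{NRMP: Safe Reinforcement Learning with Sample Complexity\\ Independent of the Horizon and the Failure Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
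\maketitle

\begin{abstract}
In safe reinforcement learning (SRL), an agent must often keep its probability of failure below a very small budget $d$ over a very long lifetime. Existing SRL guarantees with function approximation are additive, and enforcing such a budget with them costs a number of samples polynomial in $1/d$ and in the horizon $1/(1-\gamma)$. We show that both dependences can be removed entirely, in general state spaces, when the transition densities are bounded and the dynamics satisfy a short-range moment condition. We propose novelty-rectified model planning (NRMP), which uses a simulator with resets and an arbitrary class of models. NRMP returns a policy whose reward is within a factor $1+\mathcal O(\eps)$ of optimal and whose costs are within a factor $1+\mathcal O(\eps)$ of their budgets. The number of \emph{transitions} it draws does not depend on the discount factor, the budgets or the number of constraints, and the guarantee extends to the probability of ever failing. The analysis rests on a new simulation theorem: two such models that are close in Hellinger distance have multiplicatively close values, uniformly over long horizons. Horizon-free relative bounds were previously known for finite state spaces. For controlled Gaussian dynamics in a box of side $L$ and fixed dimension, NRMP needs $\mathrm{poly}(L)$ transitions, although lifetimes and inverse failure probabilities can be exponential in $L$. Lower bounds show that the resets and polynomial dependence on both structural parameters are necessary.
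\end{abstract}

\section{Introduction}

Safe reinforcement learning (SRL) asks an agent to maximize its reward while keeping several costs within given budgets \cite{altman}. In the applications that motivate it, such as driving and the control of networks and robots, the main cost is a catastrophic failure. A typical target is of the order of one failure in $10^9$ hours of operation \cite{shalev}. The budget is therefore tiny and the horizon is huge. The resulting shortage of informative data is known as the curse of rarity \cite{liufeng}.

The available guarantees are either {\bf additive} or {\bf relative}. The {\bf additive} kind is standard in SRL. Xu, Liang and Lan \cite{crpo} showed that the primal method CRPO has optimality gap and constraint violation $\mathcal O(1/\sqrt T)$, up to an approximation error when neural networks are used. Later work obtained faster rates, last-iterate convergence and minimax sample complexity. An additive violation is informative only when it is smaller than the budget $d$, so all of these results need resources polynomial in $1/d$. They are also polynomial in $1/(1-\gamma)$, and they say nothing about the probability of ever failing.

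The {\bf relative} kind comes from the theory of finite Markov chains. If every transition probability is changed by a factor $1\pm\eps$, then hitting probabilities change by a factor $1\pm\mathcal O(|\cS|\eps)$, however long the chain takes to hit \cite{fw,ocinneide,solan}. This explains why rare events can be predicted from little data \cite{chengweare}. The argument, however, sums over spanning trees of the state space, and it needs every transition probability to relative accuracy. With function approximation the state space may be infinite, and data control a learned model only in an averaged distance. Two questions arise.
\begin{list}{$\rhd$}{\topsep=0.5ex \leftmargin=0.25in \itemsep=0ex}
\item In a general state space, can a learned model predict every policy's risk to relative accuracy, uniformly in the horizon?
\item If so, can SRL be solved from a number of transitions that depends on neither the horizon nor the budgets?
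\end{list}
We answer both questions positively, under two conditions on the dynamics, neither of which can be dropped.

\subsection{Main Contributions}

{\bf A New Algorithm:} We propose {\bf Novelty-Rectified Model Planning (NRMP)}. It keeps a core set of state-action pairs and fits a model by maximum likelihood to two-step experiments started there. Whenever it reaches a pair whose predicted successors are not covered by the core set, it adds that pair. When it finds no such pair, it solves the SRL problem in the fitted model. NRMP never simulates more than two steps without a reset, and it collects its data without looking at the costs, the budgets or the discount factor.

{\bf Theoretical Guarantee:} Let $C$ bound the total mass of an envelope of the transition densities, and let $\kappa$ bound how much one transition can change the short-range forecast of the future (Definition~\ref{def:reg}). Neither parameter bounds a mixing time or a hitting time. For a model class $\cM$, NRMP draws
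\[
\mathrm{poly}\big(C,\kappa,|\cA|,1/\eps,\log(1/\delta)\big)\cdot\log|\cM|
\]
transitions and solves the SRL problem to relative accuracy $\mathcal O(\eps)$. One data set serves every $\gamma\in[3/4,1]$, all budgets and any number of constraints (Theorem~\ref{thm:main}). As far as we know, this is the first guarantee in infinite state spaces, even for policy evaluation, whose transition count is independent of both the time scale and the rarity of failure. We also show that $\Omega(C^2\kappa/\eps^2)$ transitions are necessary, and that $\Omega(1/d)$ episodes are necessary without resets (Theorem~\ref{thm:lower}).

The main technical development is a horizon-free simulation theorem (Theorem~\ref{thm:sim}). The classical simulation lemma \cite{kearns} multiplies the one-step model error by the horizon and gives an additive bound. Ours multiplies it by $\mathcal O(C\kappa^{3/2})$ and gives a relative bound. The linear dependence on $C$ is optimal.

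\subsection{Related Work}

\textbf{Safe RL:} Additive convergence rates are known for primal \cite{crpo} and primal-dual \cite{ding,li} methods, also for the last iterate \cite{mondal,lu}. Vaswani et al.\ \cite{vaswani} determined the tabular minimax sample complexity for one constraint, and Buckley et al.\ \cite{buckley} treated several. Tian et al.\ \cite{tian} handled linear value functions with the same simulator access as ours. These results do not assume our moment condition. Without a condition of this kind, polynomial dependence on the horizon is unavoidable \cite{vaswani}.

\textbf{Long Horizons and Rare Events:} The closest earlier work concerns finite state spaces. Entrywise perturbation bounds appear in \cite{fw,ocinneide,thiede} for chains and in \cite{solan,chatterjee} for controlled processes. Cheng and Weare \cite{chengweare} proved that tabular least-squares TD can have relative asymptotic variance polynomial in $|\cS|$ when the time scale is exponential in $|\cS|$. Our result establishes this phenomenon with finite samples, for control, and in general state spaces. Infinite-horizon safety objectives are not PAC learnable in general \cite{yang}. Positive results assume finitely many states together with a smallest transition probability \cite{daca} or a bound on the time to reach the target \cite{asadi}. Perturbation bounds for general state spaces \cite{mitrophanov} grow with the mixing time. Horizon-free bounds in episodic RL \cite{liwangyang} count whole episodes and are additive. Splitting methods \cite{dean} give relative accuracy, but they rely on an importance function and simulate paths up to the event.

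\textbf{Resets and Function Approximation:} The parameter $C$ is the pushforward coverability coefficient of \cite{xiejiang,mhammedi}. Growing a core set by resets is an idea from \cite{yin,mhammedi}, and the likelihood argument we use is standard \cite{zhang,flambe}. The truncations $\min\{V,y\}$ in our proof are a discrete form of the classical local-time bound for martingales.

\section{Problem Formulation and Preliminaries}

\subsection{Markov Decision Process}

The state space $\cS$ is a standard Borel space, the action set $\cA$ is finite, and the initial state is $s_0$. A \emph{model} $M$ assigns a next-state distribution $M_x$ to each pair $x=(s,a)$. All models have jointly measurable densities with respect to one $\sigma$-finite measure $\nu$, and all sets and functions are measurable. The true model is $P$, with densities $p_x$. For distributions with densities $p$ and $p'$, the squared Hellinger distance is $h^2=1-\int\sqrt{pp'}\,d\nu$.

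Let $\Pi$ be the set of finite mixtures of deterministic stationary policies, where the component is drawn once at time $0$. For a bounded cost $c:\cS\times\cA\to[0,\infty)$ and $\gamma<1$, the normalized value is
\[
J^\gamma_c(\pi)=(1-\gamma)\,\E^\pi\Big[\sum_{t\ge0}\gamma^tc(s_t,a_t)\Big],\qquad\text{and we set}\quad J^1_c(\pi)=\limsup_{\gamma\uparrow1}J^\gamma_c(\pi).
\]
If $c$ is the indicator of an absorbing set, then $J_c^1(\pi)$ is the probability of ever entering that set. In general it is a long-run average. Values in another model $\hat P$ are written $\hat J$.

The learner has a \emph{simulator with resets}. A query is a pair $x=(s,a)$, where $s$ is $s_0$ or a state returned earlier. It returns one independent draw from $P_x$.

\subsection{Safe Reinforcement Learning (SRL) Problem}

Given a reward $c_0\ge 0$, costs $c_1,\dots,c_m\ge0$, budgets $d_i\ge0$ and $\gamma\in[3/4,1]$, write $J_i=J^\gamma_{c_i}$. The SRL problem, which we assume feasible, is
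\begin{equation}\label{eq:srl}
J_0^*=\sup_{\pi\in\Pi}J_0(\pi)\quad\text{s.t.}\quad J_i(\pi)\le d_i,\quad i=1,\dots,m.
\end{equation}
For $\gamma<1$ the restriction to $\Pi$ loses nothing against randomized history-dependent policies (Lemma~\ref{lem:mix}). We call $\pi\in\Pi$ an \emph{$\eps$-relative solution} if
\begin{equation}\label{eq:goal}
J_0(\pi)\ge e^{-3\eps}J_0^*\qquad\text{and}\qquad J_i(\pi)\le e^{2\eps}d_i,\quad i=1,\dots,m.
\end{equation}

\subsection{Regular Models}

For a deterministic stationary policy $\pi$, let $P_\pi g(s)=\int g\,dP_{s,\pi(s)}$ and $c_\pi(s)=c(s,\pi(s))$. The kernel
\[
R_\pi=\sum_{j\ge1}2^{-j}P_\pi^j
\]
forecasts the state after a geometric number of steps with mean two.

\begin{definition}\label{def:reg}
Let $C\ge1$ and $\kappa\ge4$. A model $P$ is \emph{$(C,\kappa)$-regular} if the following hold.
\begin{enumerate}
\item There is a measure $\mu$ with $\mu(\cS)\le C$ such that $P_x\le\mu$ for all $x$.
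\item For every deterministic stationary $\pi$ and every bounded $g\ge0$, pointwise on $\cS$,
\begin{equation}\label{eq:hyper}
P_\pi\big[(P_\pi g)^2\big]\le\kappa\,(R_\pi g)^2 .
\end{equation}
\end{enumerate}
A cost $c$ is \emph{regular for $P$} if $P_\pi[c_\pi^2]\le\kappa(R_\pi c_\pi)^2$ for every such $\pi$.
\end{definition}

Condition \eqref{eq:hyper} says that one transition is unlikely to make a future event far more probable than it already was in the near term. Failure may be arbitrarily rare, provided that it can be approached through moderately unlikely steps. Section~\ref{sec:examples} verifies the definition for tabular, rich-observation and Gaussian dynamics.

The two most common costs are automatically regular for a regular model. The indicator of an absorbing set satisfies $c_\pi\le P_\pi c_\pi$, so \eqref{eq:hyper} applies to it. Any function with values in $[1,2]$ is regular because $\kappa\ge4$. Thus an arbitrary reward $r\in[0,1]$ can be handled through $c_0=1+r$, and \eqref{eq:goal} then bounds its optimality gap by $6\eps$.

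\section{Novelty-Rectified Model Planning (NRMP) Algorithm}

NRMP (Algorithm~\ref{alg}) receives a finite model class $\cM$ with $|\cM|\ge2$, the constants $C,\kappa$, and $\eps,\delta\in(0,1]$. Its parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
\alpha=\frac{2^{-48}\eps^2}{C^2\kappa^3},\qquad \tau=\frac{\alpha}{34},\qquad \Gamma=\log\frac{5|\cM|}{\delta},\\
T=\Big\lceil\frac{4C}{\tau}+8\log\frac5\delta\Big\rceil,\qquad n=\Big\lceil\frac1\tau\log\frac{5T}{\delta}\Big\rceil,\qquad N=\Big\lceil\frac{16n\Gamma}{\tau}\Big\rceil .
\end{gathered}
\end{equation}
We have not optimized the constants.

\begin{algorithm}[tb]
\caption{Novelty-Rectified Model Planning (NRMP)}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Initialize:} core set $\cK=\{s_0\}\times\cA$, empty data set $\cD$
\FOR{$t=1,\dots,T$}
\STATE Expand each new $z\in\cK$: query $z$ $N$ times, query every action once at each of the $N$ returned states, and add all these transitions to $\cD$
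\STATE Let $\hat P\in\cM$ maximize the likelihood of $\cD$
\STATE Query each $z\in\cK$ another $n$ times, and call the returned states \emph{probes}
\IF{some probe $s$ and action $a$ have $\nov(s,a)>8\tau$}
\STATE Add one such pair $(s,a)$ to $\cK$
\ELSE
\STATE Exit the loop
\ENDIF
\ENDFOR
\STATE {\bfseries Output:} $\pout\in\Pi$ that maximizes $\hat J_0$, up to a factor $e^{\eps}$, subject to $\hat J_i\le e^{\eps}d_i$ for all $i\ge1$
\end{algorithmic}
\end{algorithm}

\textbf{Model Estimation:} The experiments in line 3 make $\hat P$ accurate at the core pairs and at most of their successors.

\textbf{Novelty Check:} Let $\hat p_x$ be the densities of $\hat P$. The novelty of a pair is the part of its predicted next-state distribution that the core set does not cover:
\[
\nov(x)=\int\Big(\hat p_x-4\sum_{z\in\cK}\hat p_z\Big)_+d\nu .
\]
A novel pair joins the core set, however unlikely it is to be reached from $s_0$. In this way the core set climbs toward rare failures one transition at a time.

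\textbf{Policy Optimization:} The last line solves an SRL problem in a known model and makes no queries. It is the only step that uses the costs, the budgets or $\gamma$.

\section{Sample Complexity Analysis of NRMP}

\subsection{A Horizon-Free Simulation Theorem}

The main difficulty is that $\hat P$ is only polynomially accurate, while the horizon is unbounded. Over a long horizon the two models produce trajectory laws that are nearly singular, and the true process is likely to visit states where $\hat P$ is entirely wrong. No coupling of trajectories can succeed. The values agree nevertheless.

\begin{theorem}\label{thm:sim}
Let $P$ and $\hat P$ be $(C,\kappa)$-regular, let $\eps\in(0,1]$, and let $\alpha$ be as in \eqref{eq:par}. Suppose that a set $G\subseteq\cS$ contains $s_0$ and satisfies
\begin{equation}\label{eq:aff}
\int_G\sqrt{p_x\hat p_x}\,d\nu\ge1-\alpha\qquad\text{for all }x\in G\times\cA .
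\end{equation}
Then, for every cost $c$ that is regular for both models, every $\pi\in\Pi$ and every $\gamma\in[3/4,1]$,
\begin{equation}\label{eq:rel}
e^{-\eps}\hat J^\gamma_c(\pi)\le J^\gamma_c(\pi)\le e^{\eps}\hat J^\gamma_c(\pi).
\end{equation}
\end{theorem}

For $G=\cS$, the hypothesis is that $h^2(P_x,\hat P_x)\le\alpha$ for all $x$. In general the models may disagree arbitrarily outside $G$, provided that each single step is unlikely to leave $G$.

\begin{proof}[Outline of Proof Idea]
The full proof is in Appendix~\ref{app:sim}. A model error of size $\sqrt\alpha$ changes the Bellman equation at a state by about $\sqrt\alpha$ times the one-step fluctuation of the value function $V$ there. We therefore bound the \emph{sum} of these fluctuations over the whole lifetime. For any level $y$, the function $\min\{V,y\}$ is a supersolution of the cost-free Bellman equation. Its slack measures the fluctuation of $V$ across $y$, and its total slack is at most $V(s_0)$. We take $\mathcal O(C\kappa)$ levels, placed midway between quantiles of $V$ under $\mu$. They detect the fluctuation at every state, apart from a heavy-tailed remainder that \eqref{eq:hyper} charges to the next few steps. Summing over the levels and smoothing over a few steps gives a Lyapunov function of size $\mathcal O(C\kappa)V$ that absorbs all the model errors.
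\end{proof}

\subsection{Function Approximation Setting}

\begin{assumption}\label{ass}
The true model and all models in $\cM$ are $(C,\kappa)$-regular. Some $M^*\in\cM$ satisfies
\[
\sup_x\chi^2(P_x\,\|\,M^*_x)\le\eta:=\frac{\tau}{17n(T+|\cA|)(|\cA|+1)} .
\]
\end{assumption}

The second requirement holds when $P\in\cM$. The tolerance $\eta$ does not depend on $|\cM|$, $\gamma$ or the budgets, so $\cM$ may be a finite net of an infinite class. Members of a class that are not regular can be discarded in advance.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds. NRMP makes at most
\[
(T+|\cA|)\big((|\cA|+1)N+Tn\big)=\tilde{\mathcal O}\Big(\frac{|\cA|^2C^8\kappa^9\log|\cM|}{\eps^6}\Big)
\]
queries, where $\tilde{\mathcal O}$ hides only powers of $\log(C\kappa/(\eps\delta))$. With probability at least $1-\delta$, the following hold simultaneously for all $\gamma\in[3/4,1]$, all rewards and costs that are regular for $P$ and for the models in $\cM$, and all budgets for which \eqref{eq:srl} is feasible.
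\begin{enumerate}
\item The learned model satisfies \eqref{eq:rel} for every $\pi\in\Pi$.
\item The policy $\pout$ is an $\eps$-relative solution.
\item Suppose that some policy in $\Pi$ has $J_i\le(1-\zeta)d_i$ for all $i\ge1$, with $2\eps\le\zeta\le1$. If the last line of Algorithm~\ref{alg} uses the budgets $e^{-\eps}d_i$, then
\[
J_i(\pout)\le d_i\ \text{ for all }i\ge1,\qquad J_0(\pout)\ge e^{-3\eps}(1-2\eps/\zeta)J_0^* .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The horizon and the budgets do not enter the query bound, even through a logarithm. Item 1 also certifies the result, since the learned model reports the failure probability of any policy in $\Pi$ to relative accuracy. In item 3, the price of exact feasibility depends on the \emph{relative} margin $\zeta$. Additive analyses pay for the absolute margin $\zeta d_i$.

\begin{remark}
Theorem~\ref{thm:main} bounds samples. NRMP also solves at most $T$ likelihood problems, evaluates novelty integrals, and plans once in a known model. We do not bound the running time of these steps.
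\end{remark}

\subsection{Necessity of the Conditions}

\begin{theorem}\label{thm:lower}
Let $\eps\le1/12$, $m=1$ and $\gamma=1$. In each case below there is a class of two regular models, with regular reward and cost, such that any algorithm returning an $\eps$-relative solution with probability at least $3/4$ in both models obeys the stated bound.
\begin{enumerate}
\item For any $C\ge5$ and $\kappa\ge128$, it needs $\Omega(C^2\kappa/\eps^2)$ queries, even if it may query arbitrary states.
\item For any integer $k\ge1$, with $C=k+3$, $\kappa=32$ and $d_1=2^{-k-2}$, it needs $1/(8d_1)$ episodes if it can restart only from $s_0$.
\end{enumerate}
\end{theorem}

Thus no finite bound exists if either part of Definition~\ref{def:reg} is dropped, and resets give an exponential gain. The two models in item 1 have $h^2=\mathcal O(\eps^2/(\kappa C^2))$ and values that differ by a factor $e^{6\eps}$ or more. Hence the dependence of $\alpha$ on $C$ and $\eps$ in Theorem~\ref{thm:sim} is optimal.

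The form of \eqref{eq:hyper} is also natural. It is already forced if values are to be stable at horizon two.

\begin{proposition}\label{prop:nec}
Fix a deterministic stationary $\pi$ and $\xi\in(0,1]$. Suppose that at $\gamma=1/2$, for every cost $P_\pi g$ with $g\ge0$ bounded, no change of the rows of $P_\pi$ by $\chi^2$-divergence at most $\xi^2$ more than doubles the value of any state. Then $\pi$ satisfies \eqref{eq:hyper} with $\kappa=256/\xi^2$.
\end{proposition}

Together with Lemma~\ref{lem:stab}, this shows that for bounded densities, relative stability at horizon two implies relative stability at all long horizons. Theorem~\ref{thm:lower} and Proposition~\ref{prop:nec} are proved in Appendix~\ref{app:lower}.

\section{Examples}\label{sec:examples}

We give three families of regular models. The verifications are in Appendix~\ref{app:ex}.

\textbf{Tabular Models:} If every nonzero transition probability is at least $q$, the model is $(|\cS|,16/q)$-regular and every cost is regular. This recovers the known finite-state phenomenon, with a worse polynomial.

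\textbf{Rich Observations:} A state $(z,u)$ consists of a label $z\in\{1,\dots,k\}$, such as a queue length, and a context $u$ in an arbitrary space. The next label lies in a set $\mathcal N(z)$. Each of its members has probability at least $q$, and the probabilities otherwise depend arbitrarily on $(z,u,a)$. The next context is drawn from an unknown law determined by the next label. Such a model is $(k,16/q^3)$-regular, whatever the dimension of $u$, and every cost that depends only on the label is regular. If $\cM$ consists of such models given by neural networks of any depth, then $\log|\cM|$ is at most the number of bits in their weights.

\textbf{Controlled Gaussian Dynamics:} Let $\cS=[0,L]^D\cup\{\mathsf{goal},\mathsf{fail}\}$ with $L\ge1$, where the last two states are absorbing. From $s$ in the box, action $a$ produces
\[
y=s+f(s,a)+Z,\qquad Z\sim\mathcal N(0,I_D),\qquad\|f(s,a)\|_2\le B .
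\]
The next state is $y$ if $y$ is in the box, $\mathsf{goal}$ if $y_1>L$, and $\mathsf{fail}$ otherwise. This is a discretized small-noise diffusion, measured in units of the noise. It is $(L^D+2,\kappa)$-regular, with $\kappa$ depending only on $D$ and $B$.

\begin{corollary}\label{cor}
Fix $D$, $B$ and $\ell$, and suppose only that each unknown drift $f(\cdot,a)$ is $\ell$-Lipschitz and bounded by $B$. With $\mathrm{poly}(L,|\cA|,1/\eps,\log(1/\delta))$ queries and with probability at least $1-\delta$, NRMP finds an $\eps$-relative solution to the problem of maximizing the probability of reaching $\mathsf{goal}$ under any feasible budget on the probability of ever reaching $\mathsf{fail}$.
\end{corollary}

The drift may have many wells, each with escape time $e^{\Omega(L)}$, and failure probabilities may be $e^{-\Omega(L)}$. For large $L$, NRMP then uses far fewer transitions than a single trajectory contains.

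\section{Conclusion}

We showed that, for regular dynamics and a simulator with resets, the sample complexity of SRL with function approximation depends on neither the horizon nor the rarity of failure. The reason is that a value function can fluctuate across only boundedly many levels, so model errors do not accumulate with time. The exponents in Theorem~\ref{thm:main} are far from the lower bound, and its constants are not practical. It would be interesting to close this gap, and to obtain the same guarantee from a class of value functions in place of a class of models.

\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\section{Proof of Theorem~\ref{thm:sim}: Simulation Theorem}\label{app:sim}

\subsection{Supporting Lemmas for Proof of Theorem~\ref{thm:sim}}

Fix a regular model, a regular cost, a deterministic stationary policy and $\gamma\in[3/4,1)$. We drop $\pi$ from the notation, so that $P$ and $R$ are kernels on $\cS$ and $c$ is a function on $\cS$. Write $\|g\|_s=(P[g^2](s))^{1/2}$, and let $\mathrm{sd}_s(g)$ be the standard deviation of $g$ under $P(\cdot|s)$. Regularity reads
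\begin{equation}\label{eq:H}
\|Pg\|_s\le\sqrt\kappa\,Rg(s)\quad(g\ge0),\qquad\|c\|_s\le\sqrt\kappa\,Rc(s).
\end{equation}
Let $V=\sum_{t\ge0}\gamma^tP^tc$ and $b=\gamma PV=V-c$. For each state $s$ define
\[
g_s(\cdot)=|V(\cdot)-b(s)|,\qquad\Delta(s)=Pg_s(s),\qquad\sigma(s)=\|g_s\|_s .
\]
Thus $\Delta$ and $\sigma$ are the one-step fluctuations of $V$ in $L^1$ and $L^2$. Finally, let
\[
H=\sum_{j\ge0}(2/3)^jP^j,\qquad w=\Delta+c,\qquad\Psi=Hw .
\]
All of these functions are bounded and nonnegative. The operators $P,R,H$ commute, and $H1=3$. For $j\ge1$, the coefficient of $P^j$ in $RH$ is $(2/3)^j\sum_{i=1}^j(3/4)^i\le3(2/3)^j$. Hence, on nonnegative functions,
\begin{equation}\label{eq:ops}
I+R\le H,\qquad RH\le3(H-I),\qquad H(I+R)\le4H .
\end{equation}

\begin{lemma}[Few levels detect all fluctuations]\label{lem:levels}
For every $\beta\in(0,1]$ there is a set $Y\subset(0,\infty)$ with $|Y|\le C/\beta$ such that $W_0=\sum_{y\in Y}\min\{V,y\}$ satisfies
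\[
W_0-\gamma PW_0\ge\frac\gamma4\big(\Delta-2\sqrt\beta\,\sigma\big).
\]
\end{lemma}

\begin{proof}
Let $\lambda$ be the image of $\mu$ under $V$, and let $q_0=0$. As long as $\lambda((q_j,\infty))>\beta$, let $q_{j+1}$ be the least $q$ with $\lambda((q_j,q])\ge\beta$. The construction stops at some $q_k$ with $k\le C/\beta$. Each of the open \emph{cells} $(q_0,q_1),\dots,(q_{k-1},q_k),(q_k,\infty)$ has $\lambda$-mass at most $\beta$. Let $Y$ be the set of midpoints of the $k$ bounded cells.

Fix $s$, and write $b,\Delta,\sigma$ for their values at $s$. Draw $s'\sim P(\cdot|s)$ and, independently, set $Z=V(s')$ with probability $\gamma$ and $Z=0$ otherwise. Then $\E Z=b$, so
\begin{equation}\label{eq:half}
\E(Z-b)_+=\E(b-Z)_+=\tfrac12\E|Z-b|\ge\gamma\Delta/2 .
\end{equation}
No cell contains $0$, and $P(\cdot|s)\le\mu$. By the Cauchy--Schwarz inequality, every cell $O$ therefore satisfies
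\begin{equation}\label{eq:cell}
\E\big[|Z-b|\,\one\{Z\in O\}\big]\le\gamma\sqrt\beta\,\sigma .
\end{equation}
Since $V(s)\ge b$, for every $y>0$ we have
\[
\min\{V(s),y\}-\gamma P[\min\{V,y\}](s)\ \ge\ \min\{b,y\}-\E\min\{Z,y\}=:\phi(y).
\]
Here $\phi(y)=\E(Z-y)_+$ for $y\ge b$, and $\phi(y)=\E(y-Z)_+$ for $y\le b$. In particular $\phi\ge0$.

If $b\ge q_k$, then \eqref{eq:half} and \eqref{eq:cell} for the last cell give $\Delta\le2\sqrt\beta\sigma$, and the claim holds. Otherwise $b\in[q_j,q_{j+1})$ for some $j<k$. Let $y$ be the midpoint of this cell.
\begin{itemize}
\item If $y\ge b$, then on $\{Z\ge q_{j+1}\}$ we have $Z-y\ge(Z-q_j)/2\ge(Z-b)/2$. Hence $2\phi(y)\ge\E[(Z-b)\one\{Z\ge q_{j+1}\}]$.
\item If $y<b$, then on $\{Z\le q_j\}$ we have $y-Z\ge(q_{j+1}-Z)/2\ge(b-Z)/2$. Hence $2\phi(y)\ge\E[(b-Z)\one\{Z\le q_j\}]$.
\end{itemize}
In both cases \eqref{eq:half} and \eqref{eq:cell} give $2\phi(y)\ge\gamma\Delta/2-\gamma\sqrt\beta\sigma$. The other levels contribute nonnegative terms.
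\end{proof}

\begin{lemma}[Fluctuations in $L^2$]\label{lem:fluct}
We have $\sigma\le3\sqrt\kappa\,(I+R)w$. Consequently $\sigma\le3\sqrt\kappa\,\Psi$ and $H\sigma\le12\sqrt\kappa\,\Psi$. Moreover, for every $\Lambda$-Lipschitz function $F$ on $[0,\infty)$ and every $s$,
\[
\mathrm{sd}_s\big(H[F(V)]\big)\le7\sqrt\kappa\,\Lambda\,\Psi(s).
\]
\end{lemma}

\begin{proof}
Along a trajectory $X_0=s,X_1,\dots$ of $P$, for $j\ge1$,
\[
V(X_j)-b(s)=\sum_{l=0}^{j-1}\big(V(X_{l+1})-b(X_l)\big)-\sum_{l=1}^{j-1}c(X_l).
\]
Taking absolute values and expectations gives $P^jg_s(s)\le\sum_{l<j}P^lw(s)$. Summing over $j\ge1$ with weights $2^{-j}$ and with weights $(2/3)^j$ yields
\begin{equation}\label{eq:chain}
Rg_s(s)\le(I+R)w(s),\qquad(H-I)g_s(s)\le2\Psi(s).
\end{equation}
Next, for every $s'$,
\[
V(s')-b(s)=c(s')+\gamma P[V-b(s)](s')-(1-\gamma)b(s),
\]
and $(1-\gamma)b(s)=\gamma(PV(s)-b(s))\le\Delta(s)$. By \eqref{eq:H} and \eqref{eq:chain},
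\[
\sigma(s)\le\|c\|_s+\|Pg_s\|_s+\Delta(s)\le\sqrt\kappa\,Rc(s)+\sqrt\kappa\,Rg_s(s)+\Delta(s)\le3\sqrt\kappa\,(I+R)w(s).
\]
The two consequences follow from \eqref{eq:ops}.

For the last claim, note that $|H[F(V)]-3F(b(s))|\le\Lambda Hg_s=\Lambda(g_s+\frac23PHg_s)$. By \eqref{eq:H}, \eqref{eq:ops} and \eqref{eq:chain}, we have $\|PHg_s\|_s\le\sqrt\kappa\,RHg_s(s)\le6\sqrt\kappa\,\Psi(s)$. The standard deviation is therefore at most $\Lambda(3+4)\sqrt\kappa\,\Psi(s)$.
\end{proof}

\begin{lemma}[Lyapunov function]\label{lem:lyap}
Let $\Lambda=12289\,C\kappa$. There is a function $U$ such that
\[
0\le U\le9\Lambda V,\qquad U-\gamma PU\ge\Psi/2,\qquad\mathrm{sd}_s(U)\le7\sqrt\kappa\,\Lambda\,\Psi(s)\ \text{ for all }s .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:levels} with $\beta=1/(48^2\kappa)$, and set $F(v)=v+\frac4\gamma\sum_{y\in Y}\min\{v,y\}$. This function is increasing, vanishes at $0$, and has Lipschitz constant at most $1+\frac{16}{3}\cdot48^2C\kappa\le\Lambda$. Since $V-\gamma PV=c$,
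\[
F(V)-\gamma P[F(V)]\ge w-2\sqrt\beta\,\sigma .
\]
Let $U=H[F(V)]$. Applying $H$ and Lemma~\ref{lem:fluct} gives $U-\gamma PU\ge\Psi-24\sqrt{\beta\kappa}\,\Psi=\Psi/2$. Since $PV\le V/\gamma\le\frac43V$, we have $U\le\Lambda HV\le\Lambda\sum_{j\ge0}(8/9)^jV=9\Lambda V$. The last bound is Lemma~\ref{lem:fluct}.
\end{proof}

\begin{lemma}[Stability at all horizons]\label{lem:stab}
Let $G\subseteq\cS$. Let $P'$ be a kernel with $P'(G|s)=1$ and $\chi^2(P'(\cdot|s)\|P(\cdot|s))\le\xi^2$ for all $s\in G$. Let $V'=\sum_t\gamma^t(P')^tc$. If $\theta:=2^{21}C\kappa^{3/2}\xi\le1$, then $|V'-V|\le\theta V$ on $G$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $|(P'-P)g(s)|\le\xi\,\mathrm{sd}_s(g)$ for bounded $g$ and $s\in G$. Note that $108\sqrt\kappa\Lambda\xi\le\theta\le1$. By Lemmas~\ref{lem:fluct} and~\ref{lem:lyap}, on $G$,
\[
U-\gamma P'U\ge\big(\tfrac12-7\sqrt\kappa\Lambda\xi\big)\Psi\ge\Psi/4,\qquad
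|V-c-\gamma P'V|=\gamma|(P-P')V|\le\xi\sigma\le3\sqrt\kappa\,\xi\Psi .
\]
Since $(I-\gamma P')V'=c$, these two bounds give
\[
|(I-\gamma P')(V-V')|\le12\sqrt\kappa\,\xi\,(I-\gamma P')U\quad\text{on }G.
\]
The operator $(I-\gamma P')^{-1}=\sum_t\gamma^t(P')^t$ is positive on bounded functions on $G$. Applying it gives $|V-V'|\le12\sqrt\kappa\,\xi U\le108\sqrt\kappa\Lambda\xi V\le\theta V$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sim}}

We compare both models with their geometric mean on $G$. For $x\in G\times\cA$, let $A_x$ be the integral in \eqref{eq:aff}, and let $P'_x$ have density $\one_G\sqrt{p_x\hat p_x}/A_x$. Then
\[
\chi^2(P'_x\|P_x)=A_x^{-2}\int_{G\cap\{p_x>0\}}\hat p_x\,d\nu-1\le(1-\alpha)^{-2}-1\le4\alpha,
\]
and the same bound holds for $\chi^2(P'_x\|\hat P_x)$.

Fix a deterministic stationary policy and $\gamma\in[3/4,1)$. Apply Lemma~\ref{lem:stab} to $P$ and to $\hat P$ with $\xi=2\sqrt\alpha$, so that $\theta=\eps/4$. We obtain $|V'-V|\le\theta V$ and $|V'-\hat V|\le\theta\hat V$ at $s_0$. Since $(1+\theta)/(1-\theta)\le e^{\eps}$, this gives \eqref{eq:rel}. The inequality passes to mixtures by linearity, and to $\gamma=1$ by taking the upper limit. \qed

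\section{Proof of Theorem~\ref{thm:main}: Function Approximation Setting}\label{app:main}

\subsection{Supporting Lemmas for Proof of Theorem~\ref{thm:main}}

For $M\in\cM$, write $h_M^2(x)=h^2(M_x,P_x)$, and let $E_M=\{s:\max_ah_M^2(s,a)>\tau\}$ be the set of states where $M$ is inaccurate. In a given round, abbreviate $h^2=h^2_{\hat P}$ and $\hat E=E_{\hat P}$, and let $\hat F=\{s:\max_a\nov(s,a)>8\tau\}$. From $p\le2\hat p+2(\sqrt p-\sqrt{\hat p})^2$ and its mirror image, every set $E$ satisfies
\begin{equation}\label{eq:change}
P_x(E)\le2\hat P_x(E)+4h^2(x),\qquad\hat P_x(E)\le2P_x(E)+4h^2(x).
\end{equation}

\begin{lemma}[Estimation]\label{lem:est}
With probability at least $1-3\delta/5$, after line 4 of every round,
\begin{equation}\label{eq:est}
\sum_{z\in\cK}h^2(z)\le\frac\tau8,\qquad\sum_{z\in\cK}P_z(\hat E)\le\frac1{2n}\le\frac\tau2 .
\end{equation}
\end{lemma}

\begin{proof}
List the transitions added to $\cD$ as $(x_j,s'_j)$, $j=1,2,\dots$. Each $x_j$ is chosen before $s_j'$ is drawn. Let $L_k(M)$ be the likelihood ratio of $M$ to $P$ on the first $k$ transitions. The processes
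\[
\sqrt{L_k(M)}\,\exp\Big(\sum_{j\le k}h_M^2(x_j)\Big)\quad(M\in\cM),\qquad\text{and}\qquad e^{-k\eta}/L_k(M^*),
\]
are nonnegative supermartingales that start at $1$. Indeed, their conditional growth factors are $(1-h_M^2)e^{h_M^2}\le1$ and $e^{-\eta}(1+\chi^2)\le1$. By Ville's maximal inequality and a union bound, with probability at least $1-2\delta/5$ all of them stay below $e^\Gamma$.

Now $L_k(\hat P)\ge L_k(M^*)$ for $k=|\cD|$. Also $k\eta\le\Gamma$, because $k\le(T+|\cA|)(|\cA|+1)N$ and $N\le17n\Gamma/\tau$. Hence
\begin{equation}\label{eq:mle}
\sum_{j\le k}h^2(x_j)\le\Gamma+\tfrac12(k\eta+\Gamma)\le2\Gamma .
\end{equation}
Every core pair occurs at least $N$ times in this sum, and $2\Gamma/N\le\tau/8$. This proves the first bound.

For the second, consider the $N$ successors drawn in each expansion. Let $\#_M$ count those that lie in $E_M$, and let $\Sigma_M$ be the sum of their conditional probabilities of doing so. A Bernoulli variable $X$ with mean $q$ has $\E e^{-X}\le e^{-q/2}$, so $\exp(\Sigma_M/2-\#_M)$ is a supermartingale. With probability at least $1-\delta/5$, we therefore have $\Sigma_M\le2(\#_M+\Gamma)$ for all $M$ at all times. Every action is queried at each successor, so \eqref{eq:mle} gives $\#_{\hat P}\le2\Gamma/\tau$. Thus $N\sum_{z\in\cK}P_z(\hat E)=\Sigma_{\hat P}\le6\Gamma/\tau$, and the choice of $N$ completes the proof.
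\end{proof}

\begin{lemma}[Termination]\label{lem:term}
With probability at least $1-\delta$, the loop exits through line 9, in a round where \eqref{eq:est} holds and $\sum_{z\in\cK}P_z(\hat F)\le\tau$.
\end{lemma}

\begin{proof}
The potential $\Phi=\int\max_{z\in\cK}p_z\,d\nu$ never decreases and lies in $[1,C]$. Suppose that \eqref{eq:est} holds in a round, and that this round adds a pair $x=(s,a)$ with $s\notin\hat E$. Let $E=\{\hat p_x>4\sum_{z\in\cK}\hat p_z\}$, where $\cK$ is the core set before the addition. By \eqref{eq:change}, the potential increases by at least
\[
P_x(E)-\sum_{z\in\cK}P_z(E)\ \ge\ \tfrac12\nov(x)-2h^2(x)-4\sum_{z\in\cK}h^2(z)\ \ge\ 4\tau-2\tau-\tfrac\tau2\ \ge\ \tau .
\]

Call a round \emph{good} if it is not executed, or \eqref{eq:est} fails in it, or none of its probes lies in $\hat E$. Whether \eqref{eq:est} holds is determined before the probes are drawn. When it holds, the expected number of probes in $\hat E$ is at most $1/2$. So each round is good with conditional probability at least $1/2$. By the Azuma--Hoeffding inequality, at least $T/4\ge C/\tau$ rounds are good, except with probability $e^{-T/8}\le\delta/5$.

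Suppose that this event and the event of Lemma~\ref{lem:est} both hold. If the loop never exited through line 9, every good round would raise $\Phi$ by $\tau$, giving $\Phi\ge1+C$. This is impossible.

Finally, in a round with $\sum_{z\in\cK}P_z(\hat F)>\tau$, the probes all miss $\hat F$ with conditional probability at most $e^{-n\tau}\le\delta/(5T)$. A union bound over the rounds completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The core set has at most $T+|\cA|$ pairs. Each is expanded at most once and probed in at most $T$ rounds. This gives the query bound, since $T=\tilde{\mathcal O}(C/\tau)$, $n=\tilde{\mathcal O}(1/\tau)$ and $N=\tilde{\mathcal O}(\log|\cM|/\tau^2)$.

Work on the event of Lemma~\ref{lem:term}, in the final round, and let $G=\cS\setminus(\hat E\cup\hat F)$. The pairs $(s_0,a)$ are in $\cK$, so they have zero novelty and $h^2\le\tau/8$. Hence $s_0\in G$. Also $\sum_{z\in\cK}P_z(G^c)\le3\tau/2$. For $x\in G\times\cA$, the definition of novelty and \eqref{eq:change} give
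\[
\hat P_x(G^c)\le\nov(x)+4\sum_{z\in\cK}\hat P_z(G^c)\le8\tau+4\big(3\tau+\tfrac\tau2\big)=22\tau,\qquad P_x(G^c)\le48\tau .
\]
By the Cauchy--Schwarz inequality,
\[
\int_G\sqrt{p_x\hat p_x}\,d\nu\ge1-h^2(x)-\sqrt{P_x(G^c)\hat P_x(G^c)}\ge1-34\tau=1-\alpha .
\]
Theorem~\ref{thm:sim} now gives item 1. The event we used involves neither the costs nor $\gamma$.

For item 2, every policy feasible in \eqref{eq:srl} satisfies $\hat J_i\le e^\eps d_i$. The learned problem therefore has value at least $e^{-\eps}J_0^*$, and $\hat J_0(\pout)\ge e^{-2\eps}J_0^*$. One more application of \eqref{eq:rel} gives \eqref{eq:goal}.

For item 3, mix any feasible $\pi$ with the strictly feasible policy, giving the latter weight $2\eps/\zeta$. The mixture has $J_i\le(1-2\eps)d_i\le e^{-2\eps}d_i$, and hence $\hat J_i\le e^{-\eps}d_i$. Its reward is at least $(1-2\eps/\zeta)J_0(\pi)$. The reward bound follows as in item 2, and $J_i(\pout)\le e^\eps\hat J_i(\pout)\le d_i$. \qed

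\medskip
For completeness, we include the standard fact used after \eqref{eq:srl}.

\begin{lemma}\label{lem:mix}
For $\gamma<1$, the vector $v=(J_0,\dots,J_m)$ of any randomized history-dependent policy is attained in $\Pi$.
\end{lemma}

\begin{proof}
Let $K$ be the convex set of vectors attained in $\Pi$. We allow state-dependent action sets and induct on $\dim K$. With finitely many actions, every bounded discounted objective has a deterministic stationary optimal policy \cite{blackwell}. By separation, $v$ lies in the closure of $K$. If $v$ is in its relative interior, then $v\in K$. Otherwise $v$ maximizes a linear functional that is not constant on $K$. The policy then almost surely uses only actions that are optimal for this functional. Restricting the process to those actions keeps $v$ attainable and lowers $\dim K$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} and Proposition~\ref{prop:nec}}\label{app:lower}

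The models below are tabular, so their regularity follows from Appendix~\ref{app:ex}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}, item 1]
Let $k=\lfloor(C-3)/2\rfloor\ge C/7$ and $q=32/\kappa\le1/4$. At $s_0$, one action leads to an absorbing idle state, and the other starts a walk at the middle of $\{0,\dots,2k\}$. From an interior point the walk moves up with probability $q(1+u)$, moves down with probability $q(1-u)$, and otherwise stays. Both ends are absorbing. Let $c_0=\one\{s=2k\}$, $c_1=\one\{s=0\}$ and $d_1=1/4$.

The two models have $u=0$ and $u=\tanh(6\eps/k)\le1/2$. There are at most $C$ states, and every nonzero transition probability is at least $q/2=16/\kappa$. So both models are $(C,\kappa)$-regular.

The walk ends at $0$ with probability $f=1/(1+\omega)$, where $\omega=(\frac{1+u}{1-u})^k\in\{1,e^{12\eps}\}$. In both models $f\ge d_1$. A policy that starts the walk with probability $v$ has $J_1=vf$ and $J_0=vf\omega$, so $J_0^*=d_1\omega$. Thus \eqref{eq:goal} forces
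\[
e^{-3\eps}d_1/f\le v\le e^{2\eps}d_1/f .
\]
The two values of $f$ have ratio $(1+e^{12\eps})/2\ge e^{6\eps}$, so the two intervals are disjoint. The algorithm therefore identifies the model with probability at least $3/4$. By Pinsker's inequality, the KL divergence between its two transcript laws is at least $1/2$. One query contributes at most
\[
q(1+u)\log(1+u)+q(1-u)\log(1-u)\le2qu^2\le72q\eps^2/k^2 .
\]
Hence the algorithm needs at least $k^2/(144q\eps^2)=\Omega(C^2\kappa/\eps^2)$ queries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, item 2]
The states are $s_0=0,1,\dots,k$ and two absorbing states, $\mathsf{safe}$ and $\mathsf{fail}$. From $j<k$, either action leads to $j+1$ or to $\mathsf{safe}$ with probability $1/2$ each. At $k$, in model $i\in\{1,2\}$, action $i$ leads to $\mathsf{fail}$ and the other action leads to $\mathsf{safe}$. Let $c_0=1$ and $c_1=\one\{s=\mathsf{fail}\}$.

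Since $e^{2\eps}<2$, a solution for model $i$ plays action $i$ at $k$ with probability less than $1/2$. No policy solves both models, and the models generate identical data until $k$ is reached. The algorithm must therefore reach $k$ with probability at least $1/2$. An episode does so with probability at most $2^{-k}$, so at least $2^{k-1}=1/(8d_1)$ episodes are needed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
We use the notation of Appendix~\ref{app:sim}, with $\gamma=1/2$ and $c=Pg$. Then $V=2Rg\ge Pg$. Fix $s$ with $\|V\|_s>0$, since otherwise there is nothing to prove. Obtain $P'$ by reweighting row $s$ of $P$ in proportion to $1+\xi V/\|V\|_s$. Then $\chi^2(P'(\cdot|s)\|P(\cdot|s))\le\xi^2$, and
\[
P'V(s)=\frac{PV(s)+\xi\|V\|_s}{1+\xi PV(s)/\|V\|_s}\ge\max\big\{PV(s),\ \xi\|V\|_s/2\big\}.
\]
It follows that $V'\ge V$, and then that $2V(s)\ge V'(s)\ge P'V(s)/2\ge\xi\|V\|_s/4$. Hence $\|Pg\|_s\le\|V\|_s\le16Rg(s)/\xi$.
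\end{proof}

\section{Verification of the Examples}\label{app:ex}

Fix a deterministic stationary policy and drop it from the notation. On nonnegative functions, $P^j\le2^jR$ for $j\ge1$.

\textbf{Tabular Models.} Take $\mu$ to be the counting measure. For $v\ge0$ we have $v\le Pv(s)/q$ on the support of $P(\cdot|s)$, so $P[v^2]\le(Pv)^2/q$. Apply this with $v=Pg$ and with $v=c$.

\textbf{Rich Observations.} Let $\mu_z$ be the law of the next state given that its label is $z$, and take $\mu=\sum_z\mu_z$. For $g\ge0$, let $v(z)=\sum_{z'\in\mathcal N(z)}\int g\,d\mu_{z'}$. Then $qv\le Pg\le v$. The tabular argument applies to functions of the label, so
\[
P[(Pg)^2]\le P[v^2]\le(Pv)^2/q\le(P^2g)^2/q^3\le16(Rg)^2/q^3 .
\]
It also applies directly to any cost that depends only on the label.

\textbf{Controlled Gaussian Dynamics.} Let $\nu=\mu$ be Lebesgue measure on the box plus a unit mass at each absorbing state. All densities are at most $1$, so $C=L^D+2$ is valid. Below, $K$ denotes positive constants that depend only on $D$ and $B$. Since the drift is bounded, the density of $y$ given $s$ lies between $K^{-1}e^{-0.51\|y-s\|^2}$ and $Ke^{-0.49\|y-s\|^2}$.

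Condition \eqref{eq:hyper} is trivial at the absorbing states, so let $s$ be in the box. Fix a target $o\in\cS$. Let $r(\cdot)$ be the distance to $o$ if $o$ is in the box, and the distance to the exit region that produces $o$ otherwise. In both cases $p(o|s')\le Ke^{-0.48r(s')^2}$ for $s'$ in the box. The triangle and Cauchy--Schwarz inequalities give $\|s'-s\|^2+2r(s')^2\ge\frac23r(s)^2$. Therefore
\[
\|p(o|\cdot)\|_s^2\le Ke^{-0.48r(s)^2}+K\int e^{-0.49\|s'-s\|^2-0.96r(s')^2}ds'\le Ke^{-0.32r(s)^2},
\]
where the first term accounts for a direct jump to an absorbing $o$.

For a lower bound on the four-step density, note that the distance $r(s)$ is attained at a point $y^*$ of the box. Divide the segment from $s$ to $y^*$ into four equal parts. Require the first three states to lie in the box, within distance $1$ of the three division points. If $o$ is absorbing, also require the fourth draw to lie in its exit region, within distance $1$ of $y^*$. Each of these sets has volume at least $K^{-1}$, and each step has length at most $r(s)/4+2$. Hence
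\[
p^{(4)}(o|s)\ge K^{-1}e^{-2.04(r(s)/4+2)^2}\ge K^{-1}e^{-0.16r(s)^2}.
\]
The two estimates give $\|p(o|\cdot)\|_s\le Kp^{(4)}(o|s)$. By Minkowski's integral inequality,
\[
\|Pg\|_s\le\int g(o)\,\|p(o|\cdot)\|_s\,d\nu(o)\le KP^4g(s)\le16K\,Rg(s),
\]
which is \eqref{eq:hyper}.

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $\cM$ consist of the drifts that are constant on the cells of a grid and take values in a finite net of the ball of radius $B$. Choose the grid and the net so that every admissible drift is uniformly within $\sqrt{\eta/2}$ of a member. All these models are regular by the argument above. By data processing, the approximating member satisfies $\chi^2\le e^{\eta/2}-1\le\eta$, so Assumption~\ref{ass} holds. For fixed $D,B,\ell$ we have $\log|\cM|=\mathcal O\big(|\cA|(L/\sqrt\eta)^D\log(1/\eta)\big)$, and $1/\eta$ is polynomial in $L,|\cA|,1/\eps$ and $\log(1/\delta)$. The indicators of $\mathsf{goal}$ and $\mathsf{fail}$ are regular because these states are absorbing. Theorem~\ref{thm:main} with $\gamma=1$ gives the claim.
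\end{proof}

\end{document}
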